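# A Note on Mixed Solutions of Equilibrium Problems That Are Solvable along Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bifunction on a compact convex set of dimension $n$, lower semicontinuous and quasiconvex in the second variable, whose dual equilibrium problem is solvable on every segment. We ask with what probability a suitably chosen random point can satisfy each inequality of the problem on the whole set. For normalized convex or Lipschitz bifunctions and a tolerance $0<\varepsilon\leqslant 1/2$, probability $2^{-n-2\sqrt{n\log_2(1/\varepsilon)}}$ can always be reached, and the rate $1/2$ per dimension is sharp as the tolerance tends to zero subexponentially. With no tolerance and no normalization, the best guarantee lies between $n^{-O(n)}$ and $2^{2-n}$. In infinite dimension it is zero.

**Key words:** Dual equilibrium problem, Proper quasimonotonicity along lines, Mixed solutions, KKM maps, Acute sets

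## Introduction

Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $F:K\times K\to\mathbf R$ be such that $\sigma=\sup_{x\in K}F(x,x)$ is finite. The dual equilibrium problem is to find $\overline y\in K$ with

$$F(x,\overline y)\leqslant\sigma\quad\forall x\in K. \tag{DEP}$$

When we speak of DEP on a subset of $K$, both variables are restricted to that subset and $\sigma$ is unchanged. **Throughout the paper $F(x,\cdot)$ is lower semicontinuous and quasiconvex for every $x$.** Hence the sets

$$G_\varepsilon(x)=\{y\in K: F(x,y)\leqslant\sigma+\varepsilon\},\qquad G(x)=G_0(x),$$

are closed and convex, and they contain $x$, for every $\varepsilon\geqslant0$.

Under these assumptions Bianchi and Pini [4, Theorem 2.1] proved that DEP is solvable on every compact convex subset of $K$ if and only if $F-\sigma$ is *properly quasimonotone* (pqm), that is, $\mathrm{co}(A)\subseteq\bigcup_{x\in A}G(x)$ for every finite $A\subseteq K$. John [10] obtained the corresponding result for Minty variational inequalities. In [4, Remark 1.2] a weaker property appears, *pqm along lines*, where $A$ has only two points, and an example shows that it does not imply pqm. It amounts to solvability of DEP on every segment. Our question is how much solvability on $K$ it retains.

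To measure this, we let $y$ be random and put

$$\mathrm{val}_\varepsilon(F)=\sup_\nu\ \inf_{x\in K}\ \nu(G_\varepsilon(x)),$$

where $\nu$ ranges over the Borel probability measures on $K$, regarded as *mixed solutions*. A solution of DEP gives $\mathrm{val}_0(F)=1$. A tolerance $\varepsilon>0$ is meaningful only after a scale is fixed, so we call $F$ *normalized* if one of the following holds:

- all the functions $F(x,\cdot)$ are convex, and $F\leqslant\sigma+1$;
- all the functions $F(x,\cdot)$ are $L$-Lipschitz for one and the same norm, and $L\,\mathrm{diam}\,K\leqslant1$.

Denote by $p(n)$ the infimum of $\mathrm{val}_0(F)$ over all problems with $\dim K\leqslant n$ that are solvable on every segment. Denote by $p(n,\varepsilon)$ the infimum of $\mathrm{val}_\varepsilon(F)$ over those among them that are normalized. We prove that

$$p(n,\varepsilon_n)=2^{-n+o(n)}\qquad\text{if }\varepsilon_n\to0^+\text{ and }\log(1/\varepsilon_n)=o(n),$$

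and that

$$(5n+5)^{-6n-6}\leqslant p(n)<2^{2-n}.$$

In this range of tolerances, then, each dimension asymptotically costs exactly a factor $2$. Without tolerance we determine $\log p(n)$ only up to a factor of order $\log n$, and we do not know whether the same rate holds.

The usual tools do not give such estimates. The alternative of Aussel and Hadjisavvas [2] concerns quasimonotone operators and yields local solutions. The finite intersection property studied in [5] requires every finite subsystem to be solvable. The Helly-type theorem of Alon and Kleitman [1] needs intersections of $n+1$ sets, whereas our hypothesis involves only two sets at a time. The closest results known to us are geometric: the bound of Danzer and Grünbaum [6] for pairwise touching translates of a convex body, and its extensions to homothets [11, 12]. There all the sets have one shape, while the shapes of the sets $G(x)$ are arbitrary.

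Section 1 describes pqm along lines and gives the examples behind the upper bounds. Section 2 proves the two lower bounds and derives a Danzer–Grünbaum type estimate for bodies of arbitrary shapes.

## 1. Proper Quasimonotonicity along Lines

DEFINITION 1.1 ([4]). The bifunction $F-\sigma$ is *pqm along lines* if $[x,x']\subseteq G(x)\cup G(x')$ for all $x,x'\in K$.

The next statement is essentially the one-dimensional case of [4, Theorem 2.1].

PROPOSITION 1.1. *The following conditions are equivalent:*

*i) $F-\sigma$ is pqm along lines;*

*ii) $[x,x']\cap G(x)\cap G(x')\neq\emptyset$ for all $x,x'\in K$;*

*iii) DEP is solvable on every segment of $K$.*

*Proof.* A segment is connected and the sets $G(x)$ are closed, so i) implies ii). If $y$ belongs to the intersection in ii), then $[x,y]\subseteq G(x)$ and $[y,x']\subseteq G(x')$, which gives i). Under ii), for every segment $S$ the compact intervals $G(x)\cap S$, $x\in S$, meet pairwise. They therefore have a common point, and iii) holds. Clearly iii) implies ii). ∎

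REMARK 1.1. These conditions hold if $F-\sigma$ is pqm. They also hold if $F-\sigma$ is quasimonotone, that is, if $x'\in G(x)$ or $x\in G(x')$ for every pair: in that case an endpoint of the segment satisfies ii).

It matters that the common point in ii) lies on the segment.

EXAMPLE: Let $K=[0,1]^2$. Put $F(x,y)=|y_2-2ty_1+t^2|$ if $x=(t,t^2)$, and $F(x,y)=0$ for all other $x$. Then $F$ vanishes on the diagonal and is convex in $y$. Any two sets $G(x)$ meet, since the lines with parameters $t$ and $t'$ pass through $((t+t')/2,\,tt')$. However, no point lies on three of these infinitely many lines, so $\mathrm{val}_0(F)=0$.

Our upper bounds come from a single family. If $K$ lies in a normed space and is not a singleton, set

$$F_K(x,y)=\frac{\mathrm{dist}(2y-x,K)}{\mathrm{diam}\,K}. \tag{1.1}$$

This bifunction is continuous, convex in $y$, zero on the diagonal and at most $1$, so it is normalized. Moreover $G(x)=\frac12(x+K)$, and the midpoint of $[x,x']$ satisfies ii).

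PROPOSITION 1.2. *For every $n\geqslant1$ we have $p(n)<2^{2-n}$. For every $k\geqslant2$ there is $\eta_k>0$ such that*

$$p(n,\varepsilon)\leqslant2^{-(k-2)\lfloor n/k\rfloor}\qquad(n\geqslant k,\ 0<\varepsilon\leqslant\eta_k).$$

*Proof.* By a theorem of Gerencsér and Harangi [9], for every $k\geqslant1$ there is a set $A_k$ of $2^{k-1}+1$ points in Euclidean $\mathbf R^k$, any three of which form an acute triangle. Consider (1.1) on $K_k=\mathrm{co}(A_k)$.

Let $a\neq a'$ be in $A_k$. By acuteness, the function $\langle\cdot,a'-a\rangle$ attains its minimum on $K_k$ only at $a$, and its maximum only at $a'$. If $a+z=a'+z'$ with $z,z'\in K_k$, then $z-z'=a'-a$, which forces $z=a'$ and $z'=a$. Thus

$$G(a)\cap G(a')=\{(a+a')/2\},$$

and no point belongs to three of the sets $G(a)$, $a\in A_k$. Hence $\sum_a\nu(G(a))\leqslant2$ for every $\nu$, and $p(k)\leqslant2/|A_k|<2^{2-k}$.

By compactness, there is $\eta_k>0$ such that no point belongs to three of the sets $G_{\eta_k}(a)$. Let $q=\lfloor n/k\rfloor$ and $K=(K_k)^q$, normed by the maximum of the $q$ Euclidean norms. The sets $G_\varepsilon(x)$ of $F_K$ are the products of those of the factors. For $\varepsilon\leqslant\eta_k$, every point therefore belongs to at most $2^q$ of the sets $G_\varepsilon(x)$ with $x\in(A_k)^q$. This gives $\mathrm{val}_\varepsilon(F_K)\leqslant(2/|A_k|)^q$. ∎

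## 2. Mixed solutions of the dual equilibrium problem

Lower bounds reduce to counting, by a standard duality argument (compare [1]).

LEMMA 2.1. *Let $K$ be finite-dimensional and $\varepsilon\geqslant0$. Suppose that for all $x_1,\dots,x_N\in K$, repetitions allowed, some point belongs to $G_\varepsilon(x_i)$ for at least $cN$ indices $i$. Then there is a probability measure $\nu$ with $\nu(G_\varepsilon(x))\geqslant c$ for every $x\in K$.*

*Proof.* Fix a finite set $A\subseteq K$. The points of $K$ have finitely many patterns of membership in the sets $G_\varepsilon(x)$, $x\in A$, and these patterns define a matrix game. For every rational probability vector on $A$, some pattern has weight at least $c$. By continuity the same is true for every probability vector. The minimax theorem gives a finitely supported $\nu$ with $\nu(G_\varepsilon(x))\geqslant c$ for all $x\in A$.

The sets $\{\nu:\nu(G_\varepsilon(x))\geqslant c\}$ thus have the finite intersection property. They are weakly compact, because each $G_\varepsilon(x)$ is closed, so they have a common element. ∎

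Our first main result gives the sharp rate for approximate solutions. We use the volume comparison of [6], after passing to a subfamily in which large subsets cannot have small volume.

THEOREM 2.1. *Let $\dim K\leqslant n$, let $F$ be normalized, and assume that DEP is solvable on every segment. Then, for $0<\varepsilon\leqslant1/2$,*

$$\mathrm{val}_\varepsilon(F)\geqslant2^{-n-2\sqrt{n\log_2(1/\varepsilon)}}. \tag{2.1}$$

*Consequently, $p(n,\varepsilon_n)^{1/n}\to1/2$ whenever $\varepsilon_n\to0^+$ and $\log(1/\varepsilon_n)=o(n)$.*

*Proof.* The bound decreases with $n$, so we may assume $\dim K=n\geqslant1$. Scale the volume on the affine hull of $K$ so that $\mathrm{vol}\,K=1$. Either form of normalization gives

$$(1-\varepsilon)G(x)+\varepsilon K\subseteq G_\varepsilon(x). \tag{2.2}$$

Take $x_1,\dots,x_N\in K$ and put $\theta=\sqrt{n\log_2(1/\varepsilon)}\geqslant1$. For a nonempty $A\subseteq\{1,\dots,N\}$ define

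$$D(A)=(1-\varepsilon)\,\mathrm{co}\{x_j:j\in A\}+\varepsilon K.$$

This convex subset of $K$ contains $x_j$ for every $j\in A$, and $\varepsilon^n\leqslant\mathrm{vol}\,D(A)\leqslant1$. Choose $A$ so as to maximize $|A|^\theta/\mathrm{vol}\,D(A)$. Comparison with the full index set gives

$$|A|\geqslant\varepsilon^{n/\theta}N=2^{-\theta}N.$$

For $i\in A$ let $A_i=\{j\in A:(x_i+x_j)/2\in G(x_i)\}$, a set which contains $i$. By Proposition 1.1, $j\in A_i$ or $i\in A_j$ for all $i,j\in A$. Therefore $\sum_{i\in A}|A_i|\geqslant|A|^2/2$.

The set $E_i=\frac12(x_i+D(A_i))$ is contained in $D(A)$. Its points have the form

$$(1-\varepsilon)\frac{x_i+z}{2}+\varepsilon\,\frac{x_i+z'}2,\qquad z\in\mathrm{co}\{x_j:j\in A_i\},\quad z'\in K.$$

Here $(x_i+z)/2\in G(x_i)$ by convexity, so $E_i\subseteq G_\varepsilon(x_i)$ by (2.2). The choice of $A$ and Jensen's inequality now give

$$\sum_{i\in A}\frac{\mathrm{vol}\,E_i}{\mathrm{vol}\,D(A)}\geqslant2^{-n}\sum_{i\in A}\Big(\frac{|A_i|}{|A|}\Big)^{\theta}\geqslant2^{-n-\theta}|A|\geqslant2^{-n-2\theta}N.$$

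Some point of $D(A)$ thus belongs to at least $2^{-n-2\theta}N$ of the sets $E_i$, and Lemma 2.1 proves (2.1).

For the last assertion, (2.1) gives $\liminf p(n,\varepsilon_n)^{1/n}\geqslant1/2$. Proposition 1.2 gives $\limsup p(n,\varepsilon_n)^{1/n}\leqslant2^{-1+2/k}$ for every $k\geqslant2$. ∎

For fixed $n$, the bound (2.1) vanishes as $\varepsilon\to0$. Since the sets $G(x)$ may be arbitrarily thin, the exact problem needs an argument that does not depend on scale. We prepare it in three lemmas.

The first finds coordinates suited to many points at once. Its proof combines the sampling argument of [8] with the rank bound for fooling sets of [7].

LEMMA 2.2. *Let $v_1,\dots,v_N$ span $\mathbf R^m$, $m\geqslant2$, and let $a_{ij}>0$ satisfy $a_{ij}a_{ji}=1$ for all $i,j$. Then there are a basis $(v_k)_{k\in B}$ and a set $J$ of at least $N/(2(109m^4)^m)$ indices such that, writing $v_i=\sum_{k\in B}c_{ik}v_k$, we have*

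$$|c_{jk}|\,|c_{il}|\leqslant m^2a_{ik}a_{jl}\qquad(i,j\in J,\ k,l\in B). \tag{2.3}$$

*Proof.* We identify bases with their index sets. Fix a basis $B_0$ and a total order on the bases. For an index set $S\supseteq B_0$, let $B_i(S)$ be the first basis $B\subseteq S$ that maximizes $|\det(a_{ik}v_k)_{k\in B}|$. It defines a norm, depending on $S$, by

$$\Big\|\sum_{k\in B_i(S)}c_kv_k\Big\|_i=\max_k\frac{|c_k|}{a_{ik}}.$$

If $a_{ij}\|v_j\|_i>1$, Cramer's rule shows that exchanging some element of $B_i(S)$ for $j$ increases the absolute value of the determinant. In that case $B_i(S\cup\{j\})\neq B_i(S)$.

*Step 1: choice of $S$.* Let $s=40m^5$, and draw indices $j_0,\dots,j_s$ independently and uniformly. Let $T=B_0\cup\{j_0,\dots,j_s\}$ and $T_r=B_0\cup\{j_u:u\neq r\}$. For fixed $i$, we can have $B_i(T_r)\neq B_i(T)$ only if $j_r$ belongs to $B_i(T)$ and was drawn exactly once. This happens for at most $m$ values of $r$. By symmetry, with $S=T_0$, the event $a_{ij_0}\|v_{j_0}\|_i>1$ has probability at most $m/(s+1)$.

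Summing over $i$, we can fix $S$ with $|S|\leqslant s+m$ such that $a_{ij}\|v_j\|_i>1$ for at most $mN^2/(s+1)$ ordered pairs $(i,j)$. Put

$$\omega(i,j)=\|v_j\|_i\,\|v_i\|_j.$$

Since $a_{ij}a_{ji}=1$, we have $\omega(i,j)>1$ for at most $2mN^2/(s+1)$ ordered pairs.

*Step 2: from most pairs to all pairs.* Take a maximal family of pairs $(i,j)$ with $\omega(i,j)>m^2$ whose underlying sets $\{i,j\}$ are pairwise disjoint. We allow $i=j$. We claim that the number $M$ of these pairs is less than $N/4$.

Suppose that $M\geqslant N/4$. Draw pairs $(i_u,j_u)$, $u=0,\dots,m^2$, from the family, independently and uniformly. For $u\neq u'$ the pair $(i_u,j_{u'})$ is uniformly distributed over $M^2$ distinct ordered pairs. Hence $\omega(i_u,j_{u'})>1$ has probability at most $32m/(s+1)$. As $32m^3(m^2+1)<s+1$, there is a choice with

$$\omega(i_u,j_u)>m^2,\qquad\omega(i_u,j_{u'})\leqslant1\quad(u\neq u').$$

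Choose linear functionals $f_u,g_u$ with $|f_u|\leqslant\|\cdot\|_{i_u}$, $|g_u|\leqslant\|\cdot\|_{j_u}$ and $f_u(v_{j_u})g_u(v_{i_u})=\omega(i_u,j_u)$. The matrix

$$\big(f_u(v_{j_{u'}})\,g_{u'}(v_{i_u})\big)_{u,u'}$$

has order $m^2+1$. Its diagonal entries exceed $m^2$, and its other entries have absolute value at most $1$, so it is nonsingular. But it is the entrywise product of two matrices of rank at most $m$, so its rank is at most $m^2$. This contradiction proves the claim.

*Step 3: a common basis.* More than $N/2$ indices occur in no pair of the family. By maximality, $\omega(i,j)\leqslant m^2$ for any two of them, equal or not. The number of bases in $S$ is at most

$$\binom{s+m}{m}\leqslant\big(e(40m^4+1)\big)^m\leqslant(109m^4)^m.$$

Let $B$ be the most frequent value of $B_i(S)$ among these indices, and let $J$ consist of those with this value. Then $\omega(i,j)\leqslant m^2$ is exactly (2.3). ∎

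After taking logarithms, (2.3) becomes a condition on boxes.

LEMMA 2.3. *Let finitely many boxes $\prod_{k=1}^m[\alpha_i(k),\beta_i(k)]$ satisfy*

$$\alpha_j(k)+\alpha_i(l)\leqslant\beta_i(k)+\beta_j(l)\qquad\text{for all }i,j,k,l.$$

*Then there is a set $\Xi\subseteq\mathbf R^m$ with $|\Xi|\leqslant m^37^m$ such that every box contains a point $\xi+(t,\dots,t)$ with $\xi\in\Xi$, $t\in\mathbf R$.*

*Proof.* Let $d_0(k,l)=\min_i(\beta_i(k)-\alpha_i(l))$. By hypothesis $d_0(k,l)+d_0(l,k)\geqslant0$, so the skew-symmetric function $d(k,l)=\frac12(d_0(k,l)-d_0(l,k))$ satisfies $d\leqslant d_0$. Put

$$\kappa_q(k,l)=d(k,l)-d(k,q)+d(l,q).$$

For each triple of coordinates $q,l,l'$, include in $\Xi$ all vectors of the form $\xi(k)=d(k,q)+h_k$, where each $h_k$ is one of the seven numbers

$$0,\qquad\tfrac r3|\kappa_q(k,l)|,\qquad-\tfrac r3|\kappa_q(k,l')|\qquad(r=1,2,3).$$

Fix a box and drop its index. Let $\lambda_k$ be its side lengths, choose $q$ with $\lambda_q$ minimal, and set

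$$I_k=[\alpha(k),\beta(k)]-d(k,q).$$

We must find $t$ and admissible $h_k$ with $t+h_k\in I_k$ for all $k$.

The inequalities $\alpha(k)-\beta(l)\leqslant d(k,l)\leqslant\beta(k)-\alpha(l)$ say that $\kappa_q(k,l)\in I_k-I_l$. Since $\kappa_q(k,q)=0$, every $I_k$ meets $I_q$. Consequently

$$\mathrm{dist}(I_k,I_l)\leqslant|\kappa_q(k,l)|\leqslant\lambda_k+\lambda_l+\lambda_q\leqslant3\max(\lambda_k,\lambda_l). \tag{2.4}$$

If the intervals have a common point $t$, take all $h_k=0$. Otherwise, list them by nondecreasing length, and consider the first one that misses the intersection of its predecessors. Let $t$ be the point of that intersection nearest to it. Then $t$ is an endpoint of a predecessor lying on the opposite side of $t$. Name these two intervals $I_l$ and $I_{l'}$, in such a way that

$$\max I_l\leqslant t\leqslant\min I_{l'}.$$

Every $I_k$ that does not contain $t$ is at least as long as both of them.

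If $t\in I_k$, take $h_k=0$. If $I_k$ lies to the right of $t$, then (2.4) gives

$$0<\min I_k-t\leqslant|\kappa_q(k,l)|\leqslant3\lambda_k,$$

so one of the three points $t+\frac r3|\kappa_q(k,l)|$ belongs to $I_k$. If $I_k$ lies to the left of $t$, argue in the same way with $l'$. ∎

From now on, let $c_n=(5n+5)^{-6n-6}$.

LEMMA 2.4. *Let $x_1,\dots,x_N\in\mathbf R^n$, and let $t_{ij}\in(0,1)$ satisfy $t_{ij}+t_{ji}=1$. Put*

$$y_{ij}=t_{ji}x_i+t_{ij}x_j,\qquad P_i=\mathrm{co}\{y_{ij}:1\leqslant j\leqslant N\}.$$

*Then there is a point $y$ which, for at least $c_nN$ indices $i$, has the form $y=\lambda x_i+(1-\lambda)z$ with $0<\lambda\leqslant1$ and $z\in P_i$. In particular $y\in P_i$ for these indices.*

*Proof.* Note that $x_i=y_{ii}\in P_i$. If all the points coincide there is nothing to prove. Since $c_n$ decreases with $n$, we may assume that they affinely span $\mathbf R^n$, with $n\geqslant1$. Let $m=n+1$, $v_i=(x_i,1)$ and $a_{ij}=t_{ij}/t_{ji}$. Then

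$$v_i+a_{ij}v_j=(1+a_{ij})(y_{ij},1). \tag{2.5}$$

Take $B$, $J$ and $c_{ik}$ from Lemma 2.2. The right-hand sides of (2.3) are positive, so for small $\eta>0$ those inequalities remain true with $\max(|c_{ik}|,\eta)$ in place of $|c_{ik}|$. Put

$$\alpha_i(k)=\log\max(|c_{ik}|,\eta),\qquad\beta_i(k)=\log(ma_{ik})\qquad(i\in J,\ k\in B).$$

These numbers satisfy the inequalities of Lemma 2.3, and the case $i=j$, $k=l$ shows that $\alpha_i(k)\leqslant\beta_i(k)$. Choose the element of $\Xi$ that serves the most boxes, and take exponentials. We obtain $J'\subseteq J$ with $|J'|\geqslant|J|/(m^37^m)$, and positive numbers $w_k$, $\tau_i$ such that

$$|c_{ik}|\leqslant\tau_iw_k\leqslant ma_{ik}\qquad(i\in J',\ k\in B).$$

The integers $\lceil m^2c_{ik}/(\tau_iw_k)\rceil$ lie in $[-m^2,m^2]$. Hence there is $J''\subseteq J'$, with $|J''|\geqslant|J'|/(2m^2+1)^m$, on which they take values $r_k$ independent of $i$. Define

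$$v=\sum_{k\in B}\frac{r_kw_k}{m^2}\,v_k.$$

For $i\in J''$ we have $\tau_iv=v_i+\sum_kb_{ik}v_k$, where $0\leqslant b_{ik}<\tau_iw_k/m^2\leqslant a_{ik}/m$. Therefore

$$\tau_iv=\Big(1-\sum_{k\in B}\frac{b_{ik}}{a_{ik}}\Big)v_i+\sum_{k\in B}\frac{b_{ik}}{a_{ik}}\,(v_i+a_{ik}v_k),$$

where the first coefficient is positive and the others are nonnegative. By (2.5), the last coordinate of $v$ is positive. Dividing $v$ by it gives a vector $(y,1)$, and $y$ has the required form for every $i\in J''$.

Finally, $2m^3\leqslant4^m$ and $2m^2+1\leqslant\frac94m^2$ for $m\geqslant2$, so

$$\frac N{|J''|}\leqslant2m^3\big(7\cdot109m^4(2m^2+1)\big)^m\leqslant(6867m^6)^m\leqslant(5m)^{6m}=\frac1{c_n}.\qquad∎$$

We can now prove the second main result. It uses only the standing assumptions on $F$.

THEOREM 2.2. *Let $\dim K\leqslant n$, and assume that DEP is solvable on every segment. Then there is a probability measure $\nu$ on $K$ such that*

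$$\nu\{y\in K:F(x,y)\leqslant\sigma\}\geqslant(5n+5)^{-6n-6}\qquad\forall x\in K.$$

*Consequently, $(5n+5)^{-6n-6}\leqslant p(n)<2^{2-n}$ for every $n\geqslant1$.*

*Proof.* Take $x_1,\dots,x_N\in K$. By Proposition 1.1 there are $t_{ij}\in[0,1]$ with $t_{ij}+t_{ji}=1$ and

$$y_{ij}=t_{ji}x_i+t_{ij}x_j\in G(x_i)\cap G(x_j).$$

For $0<\delta<1$, apply Lemma 2.4 to the numbers $(1-\delta)t_{ij}+\delta/2$. This gives a point $y^\delta\in K$ and a set of at least $c_nN$ indices. Along a suitable sequence $\delta\to0$, the index set is constant and $y^\delta$ converges to a point $y$. For each of these indices $i$ we get $y\in\mathrm{co}\{y_{ij}:1\leqslant j\leqslant N\}\subseteq G(x_i)$. Lemma 2.1 now provides $\nu$. The upper bound on $p(n)$ is Proposition 1.2. ∎

Lemma 2.4 also has a purely geometric consequence.

PROPOSITION 2.1. *Let $C_1,\dots,C_N$ be closed convex subsets of $\mathbf R^n$ with pairwise disjoint interiors, and let $x_i\in\mathrm{int}\,C_i$. If $[x_i,x_j]\subseteq C_i\cup C_j$ for all $i,j$, then $N\leqslant(5n+5)^{6n+6}$.*

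*Proof.* For $i\neq j$, the segment $[x_i,x_j]$ contains a point $y_{ij}=y_{ji}$ of $C_i\cap C_j$. This point is not an endpoint, because $\mathrm{int}\,C_i$ misses $C_j=\mathrm{cl}(\mathrm{int}\,C_j)$, and symmetrically. Lemma 2.4 applies with $P_i\subseteq C_i$, and gives a point interior to at least $c_nN$ of the sets. Hence $c_nN\leqslant1$. ∎

Pairwise touching translates of a centrally symmetric body, marked at their centres, satisfy this hypothesis, and for them the sharp bound is $2^n$ [6]. Without the condition on segments, there are arbitrarily large families of pairwise touching convex bodies already in $\mathbf R^3$ [3].

Finally, finite dimension cannot be dropped from Theorem 2.2, even for continuous convex bifunctions in Hilbert space.

COUNTEREXAMPLE: Rescale the polytopes $K_k=\mathrm{co}(A_k)$ of Proposition 1.2 so that $K_k$ lies in the ball of radius $2^{-k}$ about the origin. Then $K=\prod_{k\geqslant1}K_k$ is a compact convex subset of the Hilbert sum of the spaces $\mathbf R^k$. For the bifunction $F_K$ of (1.1), DEP is solvable on every segment.

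Let $\nu$ be a probability measure on $K$. By the proof of Proposition 1.2, its $k$-th marginal gives mass less than $2^{2-k}$ to $\frac12(a+K_k)$ for some $a\in A_k$. Then $\nu(G(x))<2^{2-k}$ for every $x\in K$ whose $k$-th component is $a$. Since $k$ is arbitrary, $\mathrm{val}_0(F_K)=0$.

## References

1. Alon, N. and Kleitman, D.J. (1992), Piercing Convex Sets and the Hadwiger–Debrunner $(p,q)$-Problem, *Adv. Math.* 96: 103–112.
2. Aussel, D. and Hadjisavvas, N. (2004), On Quasimonotone Variational Inequalities, *J. Optim. Theory Appl.* 121: 445–450.
3. Besicovitch, A.S. (1947), On Crum's Problem, *J. London Math. Soc.* 22: 285–287.
4. Bianchi, M. and Pini, R. (2001), A Note on Equilibrium Problems with Properly Quasimonotone Bifunctions, *J. Global Optim.* 20: 67–76.
5. Cotrina, J. and Svensson, A. (2021), The Finite Intersection Property for Equilibrium Problems, *J. Global Optim.* 79: 941–957.
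6. Danzer, L. and Grünbaum, B. (1962), Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V.L. Klee, *Math. Z.* 79: 95–99.
7. Dietzfelbinger, M., Hromkovič, J. and Schnitger, G. (1996), A Comparison of Two Lower-Bound Methods for Communication Complexity, *Theoret. Comput. Sci.* 168: 39–51.
8. Gärtner, B. and Welzl, E. (2001), A Simple Sampling Lemma: Analysis and Applications in Geometric Optimization, *Discrete Comput. Geom.* 25: 569–590.
9. Gerencsér, B. and Harangi, V. (2019), Acute Sets of Exponentially Optimal Size, *Discrete Comput. Geom.* 62: 775–780.
10. John, R. (2001), A Note on Minty Variational Inequalities and Generalized Monotonicity, in: *Generalized Convexity and Generalized Monotonicity*, Lecture Notes in Econom. and Math. Systems 502, Springer-Verlag.
11. Naszódi, M. (2006), On a Conjecture of Károly Bezdek and János Pach, *Period. Math. Hungar.* 53: 227–230.
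12. Polyanskii, A. (2017), Pairwise Intersecting Homothets of a Convex Body, *Discrete Math.* 340: 1950–1956.
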